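# Distributed Compressive Sensing with Gaussian Matrices: Approaching the Decoder That Knows the Signal Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed compressive sensing, each of $L$ sensors takes $M$ measurements of its own signal. We consider any fixed ensemble of $K$-sparse signals in the unit ball of $\mathbb R^N$, independent standard Gaussian sensing matrices, and Gaussian noise of known level $\sigma\in(0,1]$. Our benchmark is an oracle that is given the unlabeled list of all $L$ signals and decodes each sensor by its posterior mean.

We define a diversity of the ensemble from the Euclidean distances between its signals. It never exceeds $(3/\sigma)^M$. Given an upper bound $H$ on the diversity, a polynomial-time decoder comes within $\epsilon$ of the oracle's mean squared error once
$$L\ge\min\{N,K^2\log(eN)\}\,(H/\epsilon)^C\log^2(e/\sigma),$$
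where $C$ is a large absolute constant. With unrestricted computation, fixed $M\le K/2$ and fixed $\epsilon<1/8$, the worst-case number of sensors needed is $KH$ up to logarithmic factors. Without noise, and with enough sensors, most signals of an ensemble of covering dimension $d$ are recovered to any accuracy in polynomial time if $M>d$. For $M<K$, this condition cannot be weakened.

## 1. Introduction

### 1.1 Background & Related Works

In distributed compressive sensing (DCS) [2], sensor $i$ reports
$$y^i=\Phi^ix^i+\sigma w^i\in\mathbb R^M,\qquad i=1,\dots,L, \tag{1}$$
and one decoder estimates the ensemble $X=[x^1,\dots,x^L]$.

With enough sensors, a common support can be detected even when $M<K$ [2, 3]. The support still leaves $K$ unknowns per sensor, so estimating the signals requires further similarity between them. Hsieh, Liang, Lu and Pei [1] proposed to measure this similarity by Euclidean distances, and analyzed greedy decoders for signals close to their mean. Their sufficient conditions require restricted isometry constants $\delta_{K+1}(\Phi^i)<1$, which forces $M>K$.

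Three other lines of work are related.

* Dimension governs the number of measurements needed for a known source [4]. An unknown low-dimensional signal set is identifiable from several sensing operators [5]. These results do not give an efficient decoder.
* Competing with an oracle that knows the empirical distribution is Robbins' compound decision problem [6]. It is well understood for Gaussian denoising in fixed dimension [7, 8]. The general bounds there, like those for random coefficient regression [9], deteriorate exponentially with the dimension.
* If $M=1$ and there are only $k$ distinct signals, (1) is a mixture of linear regressions. Subexponential and quasi-polynomial algorithms were given in [10, 11]. Implicit moment tensors [12, 13] gave polynomial-time density estimation at constant noise, and the recent preprint [14] learns such mixtures in polynomial time.

The last line of work is the closest in technique. Its costs are polynomial in $k$, whereas a general ensemble has $k=L$ and each signal is observed by only one sensor.

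### 1.2 Motivation

The question behind [1] is how the geometry and the size of an ensemble determine the performance of DCS. Closeness to one mean is only one possible geometry. In cooperative spectrum sensing, for example, neighboring sensors see similar spectra while distant sensors may not.

We therefore ask the question without fixing a model. How many sensors are needed to decode nearly as well as if the ensemble were known, and can this be done efficiently?

### 1.3 Contributions

All results concern Gaussian matrices and a fixed ensemble of $K$-sparse signals in the unit ball.

* For known noise level $\sigma>0$, Theorem 1 approaches the oracle in polynomial time. The number of sensors is at most linear in $N$ and polynomial in the diversity, with an exponent independent of $N$, $K$ and $M$.
* Theorem 2 determines the number of sensors needed with unrestricted computation, up to logarithms, for fixed $M\le K/2$ and fixed small accuracy.
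* Theorem 3 also allows $\sigma=0$ and bounds each sensor's error by a nearest-neighbor distance. It yields the threshold $M>d$.

Several tools are borrowed. The recursive tensor compression comes from [12, 13], Fourier statistics of residuals from [10], and rounding by Gaussian contractions from [15]. Tensor trains, coverings of heavy components and pruning also appear in [14], which we know only in outline. We claim nothing new about learning finite mixtures.

The contribution is the treatment of arbitrary ensembles, the passage from one-measurement statistics to the optimal $M$-measurement decoder, and a dimension-free stability bound for posterior means (Lemma 7).

## 2. Preliminaries

The signals are deterministic, each has at most $K$ nonzero entries, and $\|x^i\|\le1$. Their supports may differ, and $K=N$ is allowed. All entries of the $\Phi^i$ and $w^i$ are independent $\mathcal N(0,1)$. The decoder knows $K$ and $\sigma\le1$. Put
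$$\Gamma=\min\{N,K^2\log(eN)\}.$$

Norms of vectors and tensors are Euclidean, and $B(c,r)$ is a closed ball. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, and $\mathrm i=\sqrt{-1}$. The letter $C$ denotes absolute constants that may change between occurrences. Running times count exact real operations, with elementary functions, Gaussian sampling and symmetric eigendecomposition available. "Polynomial time" means polynomial in $N,M,L$ with an absolute exponent.

Let $\mu=\frac1L\sum_i\delta_{x^i}$ and $\chi(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}d\mu(x)$. For $\sigma>0$ and a probability measure $\nu$, let $P_\nu$ be the law of $(\Phi,y)$ when $x\sim\nu$, and put
$$Z_\nu=\int e^{-\|y-\Phi x\|^2/2\sigma^2}d\nu(x),\qquad m_\nu=\frac1{Z_\nu}\int x\,e^{-\|y-\Phi x\|^2/2\sigma^2}d\nu(x).$$
Given $\Phi$, the density of $y$ is $p_\nu=(2\pi\sigma^2)^{-M/2}Z_\nu$.

The mean squared error of a decoder is $\mathrm{MSE}=\frac1L\sum_i\mathbb E\|\hat x^i-x^i\|^2$. The **oracle** outputs $m_\mu(\Phi^i,y^i)$, and we write $\mathrm{mmse}(X)$ for its MSE. No common rule applied to each sensor does better, even one designed for $X$.

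A decoder is **$\epsilon$-optimal** for $X$ if $\mathrm{MSE}\le\mathrm{mmse}(X)+\epsilon$. For outputs in the unit ball, this follows from
$$\frac1L\sum_i\mathbb E\|\hat x^i-m_\mu(\Phi^i,y^i)\|\le\epsilon/4. \tag{2}$$

Let $n_X(R)$ be the least number of balls of radius $R$ covering the signals. The **diversity** of $X$ is
$$H(X)=\min_{\sigma\le R\le1}n_X(R)\,(3R/\sigma)^M .$$
It depends on $X$ only through the distances between signals, and $3^M\le H(X)\le(3/\sigma)^M$.

## 3. Main Results

The efficient decoder proceeds as follows. Its parameters $n$ and $\beta$ are fixed in the Appendix.

1. **Initialization.** Reserve a small random fraction of the sensors for training. Draw $\theta_1,\dots,\theta_n\sim\mathcal N(0,\sigma^{-2}I_M)$ and put $\omega_k=(\|\theta_k\|^2+\beta^2)^{1/2}$.
2. **Center detection.** For each $k$, locate the balls of radius roughly $1/\omega_k$ that contain a noticeable share of the ensemble (Lemma 5).
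3. **Ensemble estimation.** By expanding around these centers, compute a function $\hat\chi_k$ that approximates $\chi$ under $\mathcal N(0,\omega_k^2I_N)$ (Lemma 6).
4. **Signal estimation.** For each sensor's data $(\Phi,y)$, evaluate the following by Monte Carlo over $z\sim\mathcal N(0,I_N)$:
$$(\hat Z,\hat S)=\operatorname{Re}\frac1n\sum_{k}e^{-\mathrm i\langle\theta_k,y\rangle}\,\mathbb E_z\Big[\hat\chi_k(\Phi^T\theta_k+\beta z)\Big(1,\frac z{\mathrm i\beta}\Big)\Big].$$
5. **Output.** Return the projection of $\hat S/\hat Z$ onto the unit ball, or $0$ if $\hat Z\le0$.

Step 4 rests on the Gaussian integral
$$\mathbb E_{\theta,z}\Big[e^{-\mathrm i\langle\theta,y\rangle}\chi(\Phi^T\theta+\beta z)\Big(1,\frac z{\mathrm i\beta}\Big)\Big]=\int e^{-\|y-\Phi x\|^2/2\sigma^2}e^{-\beta^2\|x\|^2/2}(1,x)\,d\mu. \tag{3}$$
The right side is within $\beta^2$ of $Z_\mu\cdot(1,m_\mu)$. Thus the oracle needs $\chi$ only at Gaussian points. At such points, the signals that have few neighbors contribute almost nothing. This is why the cost is not exponential in the dimension.

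The division in Step 5 is controlled by the diversity.

**Lemma 1.** *For $\sigma>0$, $\ \mathbb E_{P_\mu}Z_\mu^{-1/2}\le\sqrt{H(X)}$.*

*Proof.* Fix $R\in[\sigma,1]$. Partition the ensemble into $n_X(R)$ cells, each inside a ball $B(c,R)$. Consider a cell with mass $q$ and normalized law $\nu$, so that $Z_\mu\ge qZ_\nu$.

Put $Y=\|y-\Phi c\|^2/8R^2$. Integrating in $y$ gives $\mathbb E_{P_\nu}[e^{-Y}/Z_\nu]=(2R/\sigma)^M$. Given $x$, the entries of $y-\Phi c$ are independent centered normals of variance at most $2R^2$, so $\mathbb E_{P_\nu}e^Y\le2^{M/2}$. By Cauchy–Schwarz, the cell contributes at most $\sqrt q\,(3R/\sigma)^{M/2}$. Finally, $\sum\sqrt q\le\sqrt{n_X(R)}$. ∎

The following three theorems are proved in the Appendix.

**Theorem 1.** *Let $0<\sigma\le1$, $0<\epsilon\le1/2$ and $H\ge3^M$. If*
$$L\ge\Gamma\,(H/\epsilon)^C\log^2(e/\sigma),$$
*then the above decoder, given $H$ and $\epsilon$, runs in polynomial time and satisfies (2) for every fixed $X$ with $H(X)\le H$. In particular, it is $\epsilon$-optimal.*

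**Theorem 2.** *Let $0<\sigma\le1$, $0<\epsilon\le1/2$ and $3^M\le H\le(3/\sigma)^M$.*

*(a) A decoder with unrestricted running time is $\epsilon$-optimal for every fixed $X$ with $H(X)\le H$, provided*
$$L\ge KH\log(eNM)\,\big(\log(e/\sigma)/\epsilon\big)^C.$$

*(b) Suppose $K\ge2M$ and $L\le KH/(128M\cdot12^M)$. Then every decoder has $\mathrm{MSE}\ge\mathrm{mmse}(X)+1/8$ for some jointly $K$-sparse $X$ with $H(X)\le H$.*

**Theorem 3.** *Let $0\le\sigma\le\eta\le1$ with $\eta>0$, and let $0<\alpha\le1/2$. Let $r_i$ be the least $r\ge\eta$ such that $B(x^i,r)$ contains at least $\alpha L$ of the signals. If $L\ge\Gamma\alpha^{-C}\log^2(e/\eta)$, then a polynomial-time decoder, given $\alpha$ and $\eta$, satisfies*
$$\Pr\big[\|\hat x^i-x^i\|>C(\alpha\delta)^{-1/M}r_i\big]\le\delta+\alpha$$
*for every $i$ and every $\delta\in(0,1)$.*

Since the diversity is always bounded, Theorem 1 needs no similarity assumption.

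**Corollary 1.** *Let $0<\sigma\le1$ and $0<\epsilon\le1/2$. If $L\ge\Gamma\big((3/\sigma)^M/\epsilon\big)^C$, one polynomial-time decoder is $\epsilon$-optimal for every fixed ensemble. If the signals are drawn independently from any law $\pi$ on the $K$-sparse unit ball, its expected MSE is within $\epsilon$ of that of the best joint decoder that knows $\pi$.*

*Proof.* Take $H=(3/\sigma)^M$. For independent signals, the best decoder that knows $\pi$ applies $m_\pi$ to each sensor. For every realized $X$, this rule has MSE at least $\mathrm{mmse}(X)$. ∎

For fixed $M\le K/2$ and fixed $\epsilon<1/8$, Theorem 2 shows that handling all ensembles takes $K\sigma^{-M}$ sensors, up to logarithms. The dependence on a power of $\sigma^{-M}$ in Corollary 1 is therefore unavoidable. Without noise, Theorem 3 applies instead.

**Corollary 2.** *Let $\sigma=0$ and $0<\epsilon\le1/2$. Consider the ensembles with $n_X(R)\le(A/R)^d$ for all $0<R\le1$, where $A\ge1$ and $d\geq0$ are known.*

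*(a) If $M>d$ and $L\ge\Gamma(A/\epsilon)^{C(d+1)M/(M-d)}$, a polynomial-time decoder estimates the signal of a uniformly chosen sensor within $\epsilon$, with probability at least $1-\epsilon$.*

*(b) If $M\le d$, $M<K$ and $A\ge12$, then for every $L$, every decoder has $\mathrm{MSE}\ge1/(M+1)$ on some such ensemble.*

*Proof.* (a) Apply Theorem 3 with $\delta=\epsilon/3$, $\eta=R=(\epsilon/A)^{C'M/(M-d)}$ and $\alpha=\delta(R/A)^d$. A signal with $r_i>2R$ lies in a covering ball of mass less than $\alpha$. Such signals therefore form a fraction at most $\delta$. For the others, except with probability $2\delta$, the error is at most $2C\delta^{-2}AR^{1-d/M}$. This is at most $\epsilon$ for a large absolute constant $C'$.

(b) Draw the signals independently and uniformly from the unit sphere on the first $M+1$ coordinates. By the usual volume bound, this sphere has covering numbers at most $2(M+1)(1+2/R)^M\le(12/R)^M$. On these coordinates $\Phi^i$ has a null direction. The component of $x^i$ along it has mean square $1/(M+1)$, and its sign is independent of the data. ∎

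In case (a), if the nonzero entries exceed $2\epsilon$ in magnitude, thresholding also detects the sensor's support. No relation between $M$ and $K$ is needed.

## 4. Examples

The exponent $C$ produced by our proof of Theorem 1 is very large. We make no claim of practicality and report no simulations. Instead, we evaluate the bounds on four types of ensembles.

**I. Signals near their mean.** If all signals lie within $R\in[\sigma,1]$ of their mean, then $H(X)\le(3R/\sigma)^M$. The distance studied in [1] enters through its ratio to the noise level.

**II. Few distinct signals.** With $k$ distinct signals, $H(X)\le3^Mk$. This is the finite-mixture setting.

**III. A spatial field.** Let $x^i=F(p_i)$, where the positions $p_i\in[0,1]^2$ and the $\Lambda$-Lipschitz map $F$ are unknown, and $\Lambda\ge1$ is known. Then $n_X(R)\le(2\Lambda/R)^2$. By Corollary 2, three noiseless measurements per sensor suffice for most sensors once $L\ge\Gamma(\Lambda/\epsilon)^C$. This holds whatever the sparsity and the rank of $X$.

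**IV. No structure.** Corollary 1 still applies. The oracle itself may now be inaccurate, and the guarantee is that at most $\epsilon$ is lost against it.

We do not determine how much of the gap between $KH$ and $\Gamma H^C$ is inherent to efficient decoding.

## 5. Appendix

### Training sensors

Each decoder reserves $n_0$ sensors uniformly at random and reads them once, in random order. Given everything read so far, the next signal has a law within total variation distance $n_0/L$ of $\mu$, and its matrix and noise are fresh. All training guarantees below hold conditionally on the past.

When analyzing the estimate for one sensor, we replace its data by an independent copy if that sensor was reserved. This changes the outcome with probability at most $n_0/L$, and it makes the data independent of the training.

**Lemma 2.** *Let $F$ be a real statistic of one sensor, possibly randomized, with $\mathbb E[F^2\mid x]\le V$ for every signal $x$. Suppose $n_0/L\le h/(4\sqrt V)$. Then $C(1+V/h^2)\log(2/\delta)$ new sensors suffice to estimate $\int\mathbb E[F\mid x]\,d\mu$ within $h$, with probability $1-\delta$.*

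*Proof.* Each mean of $F$ given the past is within $h/2$ of the target. The deviations from these means are martingale differences. By Chebyshev's inequality, the average of a block of $\lceil32V/h^2\rceil$ sensors is within $h$ of the target with conditional probability at least $7/8$. Take the median of $C\log(2/\delta)$ blocks and apply Azuma's inequality. ∎

Lemmas 4, 5 and 6 assume that $n_0/L$ is at most $(\gamma/2^t)^C$, $\alpha^C$ and $\gamma^C$, respectively. The hypotheses of Theorems 1 and 3 ensure this once their constants are large enough. The running times in these lemmas are polynomial in $N$ and in the stated sensor bounds.

### Proof of Theorem 1

In Lemmas 3–6, $(\phi,y)$ denotes the first row and first measurement of a sensor. Let $\zeta=\phi+\mathrm iz$, with an independent $z\sim\mathcal N(0,I_N)$. We use three standard Gaussian facts [16].

* **(G1)** For a polynomial $p$ and real $w$, $\mathbb E[e^{\mathrm i\langle\phi,w\rangle}p(\phi)]=e^{-\|w\|^2/2}\,\mathbb E\,p(\phi+\mathrm iw)$. For complex $w$, $\mathbb E\,p(w+\zeta)=p(w)$.
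* **(G2)** Homogeneous polynomials in $\zeta$ of different degrees are orthogonal, and $\mathbb E|\langle A,\zeta^{\otimes m}\rangle|^2\le2^mm!\,\|A\|^2$.
* **(G3)** A polynomial $p$ of degree $t$ in Gaussian variables satisfies $\mathbb E|p|^4\le9^t(\mathbb E|p|^2)^2$.

For a $K$-sparse center $c$ and a positive scale $s\ge\sigma$, put
$$u=\frac{x-c}s,\qquad v=e^{-\|u\|^2/2}(1,u),\qquad \tau=\frac\sigma s,\qquad \tilde y=\frac{y-\langle\phi,c\rangle}s.$$
The coordinates of $v$ are numbered $0,\dots,N$, and $\|v\|\le1$.

**Lemma 3.** *For a tensor $A$ of order $j\ge1$ on $\mathbb R^{N+1}$, the statistic*
$$F=e^{j\tau^2/2+\mathrm i\sqrt j\,\tilde y}\Big\langle A,\Big(1,\frac{\zeta}{\mathrm i\sqrt j}\Big)^{\otimes j}\Big\rangle$$
*satisfies $\mathbb E[F\mid x]=\langle A,v^{\otimes j}\rangle$ and $\mathbb E[|F|^2\mid x]\le6^j\|A\|^2$.*

*Proof.* Averaging over the noise cancels $e^{j\tau^2/2}$. Then (G1) with $w=\sqrt j\,u$ gives the mean.

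We may symmetrize $A$. Then $\langle A,(1,w)^{\otimes j}\rangle=\sum_m\binom jm\langle A_m,w^{\otimes m}\rangle$, where $\|A\|^2=\sum_m\binom jm\|A_m\|^2$. By (G2) and $\binom jm m!\le j^m$,
$$\mathbb E|F|^2\le e^j\sum_m\binom jm^2\frac{2^mm!}{j^m}\|A_m\|^2\le(2e)^j\|A\|^2.\qquad∎$$

The next lemma compresses the moments of an arbitrary ensemble. A trace bound takes the place of a bound on the number of distinct signals.

**Lemma 4.** *Fix $c$, $s$, an integer $t\ge1$, and $\gamma,\delta\le1/2$. From $\Gamma(2^t/\gamma)^C\log(2/\delta)$ sensors one can construct a linear isometry $U:\mathbb R^D\to(\mathbb R^{N+1})^{\otimes t}$, with $D\le(t/\gamma)^C$, such that with probability $1-\delta$,*
$$\Big\|(I-UU^T)\int f(x)\,v^{\otimes t}d\mu\Big\|\le\gamma\quad\text{for all real }f\text{ with }|f|\le1.$$
*The map $U^T$ can be applied to any rank-one tensor in time polynomial in $N$, $t$ and $1/\gamma$.*

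*Proof.* Put $h=(\gamma/3t)^4/7$ and $T_f=\int fv^{\otimes t}d\mu$. The matrix $\Sigma_j=\int v^{\otimes j}(v^{\otimes j})^Td\mu$ is positive semidefinite with trace at most one. For an orthogonal projector $Q$ on $j$ of the factors, Cauchy–Schwarz gives
$$\|(Q\otimes I)T_f\|^4\le\iint\langle Qv^{\otimes j},v'^{\otimes j}\rangle^2d\mu\,d\mu=\|Q\Sigma_jQ\|_F^2\le\|Q\Sigma_jQ\|_{op}. \tag{4}$$

We also use the following *truncation rule*. Suppose a positive semidefinite matrix $\Sigma'$ of trace at most one has a symmetric estimate with operator error at most $2h$. Keep the top $\lceil1/h\rceil$ eigenvectors of the estimate, or all of them if there are fewer. Let $Q$ project onto the rest. Weyl's inequality gives $\|Q\Sigma'Q\|_{op}\le5h$.

*First factor.* Let $\Sigma=\int e^{-\|u\|^2}uu^Td\mu$, the block of $\Sigma_1$ on coordinates $1,\dots,N$. By (G1),
$$F=\tfrac12e^{\tau^2}\cos(\sqrt2\,\tilde y)\,(I-\phi\phi^T)$$
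has $\mathbb E[F\mid x]=e^{-\|u\|^2}uu^T$.

For a batch of $n$ sensors, let $\hat\Sigma$ be the average of $F$, and let $\bar\Sigma$ be the average of its means given the past. Then $\bar\Sigma\succeq0$, $\operatorname{tr}\bar\Sigma\le1$ and $\|\bar\Sigma-\Sigma\|_{op}\le n_0/L\le h$. For a fixed unit vector $w$ we have $|w^TFw|\le2(1+\langle w,\phi\rangle^2)$. Bernstein's inequality for subexponential martingale differences gives
$$\Pr\big[|w^T(\hat\Sigma-\bar\Sigma)w|>a\big]\le2e^{-na^2/C},\qquad0<a\le1. \tag{5}$$

If $\Gamma=N$, let $S=\{1,\dots,N\}$. Otherwise, use (5) with $CK^2h^{-2}\log(2N/\delta)$ sensors to estimate the diagonal of $\bar\Sigma$ within $h/K$. Let $S$ index the $\min\{N,\lceil K/h\rceil\}$ largest estimates. Every diagonal entry of $\bar\Sigma$ outside $S$ is then at most $3h/K$.

Let $Q$ project onto the coordinates in $\{1,\dots,N\}\setminus S$. Each $Qv$ is $2K$-sparse, and the norm of a positive semidefinite submatrix is at most its trace. Hence
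$$\|Q\Sigma_1Q\|_F^2=\int(Qv)^T\Sigma_1(Qv)\,d\mu\le h+2K\cdot3h/K=7h.$$

Next estimate the block $\Sigma_{SS}$ with operator error $2h$. By (5) and a $1/4$-net of the sphere, $Ch^{-2}(|S|+\log(2/\delta))$ sensors suffice. Apply the truncation rule, and let $V_1$ be the span of $e_0$ and the kept eigenvectors. Let $P_1$ project onto $V_1$. By (4), applying $I-P_1$ to any one factor of $T_f$ gives a tensor of norm at most $2(7h)^{1/4}$.

*Further factors.* Given $V_{j-1}$, estimate the compression of $\Sigma_j$ to $V_{j-1}\otimes V_1$ with operator error $2h$. This matrix has at most $(2+1/h)^4$ entries. Each has the form $\int\langle A,v^{\otimes2j}\rangle d\mu$ with $\|A\|=1$, so Lemmas 2 and 3 apply. The truncation rule gives $V_j\subset V_{j-1}\otimes V_1$, with projector $P_j$.

Store the basis of $V_j$ in the product basis of $V_{j-1}\otimes V_1$. Inner products with rank-one tensors, including those in Lemma 3, can then be computed one factor at a time.

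Let $U$ be the basis of $V_t$. With $P_0=1$,
$$I-P_t=\sum_{j=1}^t\Big[P_{j-1}\otimes(I-P_1)+(P_{j-1}\otimes P_1-P_j)\Big]\otimes I .$$
By (4), $\|(I-P_t)T_f\|\le3t(7h)^{1/4}=\gamma$. ∎

Given $\alpha$, call a signal $x$ of the ensemble *$\rho$-heavy* if $\mu(B(x,\rho))\ge\alpha$.

**Lemma 5.** *Let $\sigma\le\eta\le1$, $\eta>0$ and $\alpha\le1/2$. From $\Gamma\alpha^{-C}\log^2(e/\eta)$ sensors one can compute, for $\rho=\eta,2\eta,4\eta,\dots$, lists $\mathcal C_\rho$ of at most $2/\alpha$ $K$-sparse vectors. With probability $1-\alpha/2$, for all these $\rho$:*

* *every $\rho$-heavy signal is within $160\rho$ of $\mathcal C_\rho$;*
* *every $c\in\mathcal C_\rho$ has $\mu(B(c,68\rho))\ge\alpha/2$.*

*Proof.* For $\rho\ge1$ take $\mathcal C_\rho=\{0\}$. We construct $\mathcal C_\rho$ from $\mathcal C_{2\rho}$.

*Generating candidates.* Put $\kappa=1/640$ and $s=640\rho$. Choose an even $t\le C\log(1/\alpha)$ with $8\alpha^{-2}e^{-4\kappa^2t}\le\kappa^2$. For each $c\in\mathcal C_{2\rho}$, let $T=\int v^{\otimes(t+1)}d\mu$. Apply Lemma 4, and estimate $U^TT$ by Lemmas 2 and 3. This gives an implicit tensor $\hat T$ with $\|\hat T-T\|\le\kappa\alpha2^{-t}/3$.

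Draw independent $g_1,\dots,g_t\sim\mathcal N(0,\kappa^2I_{N+1})$ and compute
$$\hat G=\hat T(g_1,\dots,g_t,\cdot)=(\hat G_0,\hat G_1)\in\mathbb R\times\mathbb R^N.$$
The candidate is $c+s\hat G_1/\hat G_0$. Discard the draw if $\hat G_0=0$.

*Success of one draw.* Fix a $\rho$-heavy signal $x^*$. It is also $2\rho$-heavy, so some $c\in\mathcal C_{2\rho}$ gives $\|u^*\|\le1/2$, where $u^*=(x^*-c)/s$. Put
$$a=e^{\|u^*\|^2/2}(1-\|u^*\|^2,\;u^*),\qquad\Delta=u-u^*,\qquad p=\langle u^*,\Delta\rangle.$$
Then $\|a\|^2\le e^{1/4}$ and $\langle a,v\rangle=(1+p)e^{-p}e^{-\|\Delta\|^2/2}$. Using $|1+p|\le e^{p+p^2/2}$ and $e^{-p}\ge1-p$, we obtain
$$|\langle a,v\rangle|\le e^{-\|\Delta\|^2/4},\qquad\text{and}\qquad\langle a,v\rangle\ge1-\|\Delta\|^2\ \text{ if }\|\Delta\|\le1. \tag{6}$$

Let $\mathbb E_1$ denote expectation when each $g_j$ is shifted to have mean $a$. Define $G$ from $T$ as above. Put $D=G_1-G_0u^*$ and $\mathcal K=\langle a,v\rangle\langle a,v'\rangle+\kappa^2\langle v,v'\rangle$. Then
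$$\Theta^2:=\mathbb E_1G_0^2=\iint\mathcal K^tv_0v_0'\,d\mu\,d\mu,\qquad\mathbb E_1\|D\|^2=\iint\mathcal K^tv_0v_0'\langle\Delta,\Delta'\rangle\,d\mu\,d\mu.$$
The first integrand is nonnegative because $t$ is even. If $\|\Delta\|,\|\Delta'\|\le\kappa$, then $\mathcal K\ge1-3\kappa^2$ by (6), and $v_0v_0'\ge1/2$. Hence
$$\Theta^2\ge\alpha^2(1-3\kappa^2)^t/2.$$

If $\|\Delta\|$ or $\|\Delta'\|$ exceeds $6\kappa$, then $|\mathcal K|\le e^{-9\kappa^2}+\kappa^2\le1-7\kappa^2$. Also, $\|v_0\Delta\|\le2$ always. By the choice of $t$,
$$\mathbb E_1\|D\|^2\le36\kappa^2\Theta^2+4(1-7\kappa^2)^t\le37\kappa^2\Theta^2.$$

Since $\|aa^T+\kappa^2I\|_{op}\le2$, we have $\mathbb E_1\|\hat G-G\|^2\le2^t\|\hat T-T\|^2\le\kappa^2\Theta^2/4$. With $\hat D=\hat G_1-\hat G_0u^*$, the triangle inequality in $L^2$ gives
$$\mathbb E_1\hat G_0^2\ge0.81\,\Theta^2,\qquad\mathbb E_1\|\hat D\|^2\le49\kappa^2\Theta^2.$$
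Thus $\mathbb E_1[64\kappa^2\hat G_0^2-\|\hat D\|^2]\ge\kappa^2\Theta^2$.

Let $\mathcal E=\{\|\hat D\|<8\kappa|\hat G_0|\}$, and let $\Lambda$ be the likelihood ratio of the shift. Under the unshifted law, Hölder's inequality gives
$$\Theta^2\le64\,\mathbb E[\Lambda\hat G_0^2\mathbf 1_{\mathcal E}]\le64\,(\mathbb E\Lambda^4)^{1/4}(\mathbb E\hat G_0^4)^{1/2}\Pr[\mathcal E]^{1/4}.$$
Here $\mathbb E\Lambda^4=e^{6t\|a\|^2/\kappa^2}$. Also $\mathbb E\hat G_0^4\le16\cdot9^t$, by (G3) and $\|\hat T\|\le2$. Therefore $\Pr[\mathcal E]\ge\alpha^C$.

On $\mathcal E$, the candidate is within $8\rho$ of $x^*$. We replace every candidate by its best $K$-term approximation, which at most doubles this distance.

*Repetition.* For the analysis, fix a maximal set of $\rho$-heavy signals with mutual distances greater than $2\rho$. It has at most $1/\alpha$ members. Make $\alpha^{-C}\log(2/\delta)$ draws for each $c$. With probability $1-\delta$, every member has a candidate $c'$ within $16\rho$. Such a candidate satisfies $\mu(B(c',17\rho))\ge\alpha$.

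*Pruning.* To test a candidate $c'$, use center $c'$ and scale $34\rho$. Put $t'=\lceil8\log(8/\alpha)\rceil$ and
$$\psi(u)=\Pr\big[\mathrm{Bin}(t',e^{-\|u\|^2/2})\ge t'/2\big]=\sum_{j=0}^{t'}b_je^{-j\|u\|^2/2},\qquad\sum_j|b_j|\le3^{t'}.$$
By Hoeffding's inequality, $\psi\ge1-\alpha/8$ for $\|u\|\le1/2$, and $\psi\le\alpha/8$ for $\|u\|\ge2$.

The statistic $\sum_jb_je^{j\tau^2/2}\cos(\sqrt j\,\tilde y)$ has mean $\psi(u)$ given $x$ and is bounded by $5^{t'}$. Estimate $\int\psi\,d\mu$ within $\alpha/8$, and accept $c'$ if the estimate is at least $3\alpha/4$. Every candidate with $\mu(B(c',17\rho))\ge\alpha$ is accepted. Every accepted candidate has $\mu(B(c',68\rho))\ge\alpha/2$.

Let $\mathcal C_\rho$ be a maximal set of accepted candidates with mutual distances greater than $136\rho$. Their balls of radius $68\rho$ are disjoint, so $|\mathcal C_\rho|\le2/\alpha$. (If an estimate has failed, truncate the list to this size.) Every $\rho$-heavy signal is within $(2+16+136)\rho$ of $\mathcal C_\rho$.

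There are $O(\log(e/\eta))$ levels. Dividing the failure probability among the levels and their estimates gives the stated sensor bound. ∎

**Lemma 6.** *Let $\sigma>0$, $\gamma\le1/e$, $\ell=\log(1/\gamma)$ and $0<\omega\le\sqrt{2\ell}/\sigma$. From $\Gamma\gamma^{-C}\log^2(e/\sigma)$ sensors one can construct a randomized function $\hat\chi$ with $|\hat\chi|\le1$, evaluable in time polynomial in $N$ and $1/\gamma$, such that*
$$\mathbb E|\hat\chi(\omega\phi)-\chi(\omega\phi)|^2\le C\gamma.$$
*The expectation is over the training, the evaluation and a fresh $\phi\sim\mathcal N(0,I_N)$.*

*Proof.* Put $\rho=\sqrt{2\ell}/\omega\ge\sigma$. Obtain $\mathcal C_\rho$ from Lemma 5 with $\alpha=\gamma$, or take $\{0\}$ if $\rho>1$. Assign each heavy signal to a center within $s=160\rho$. This splits $\mu$ as $\mu_{\rm light}+\sum_c\mu_c$.

*Light signals.* Each has mass less than $\gamma$ within distance $\rho$. Therefore
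$$\mathbb E\Big|\int e^{\mathrm i\omega\langle\phi,x\rangle}d\mu_{\rm light}\Big|^2=\iint e^{-\omega^2\|x-x'\|^2/2}d\mu_{\rm light}\,d\mu_{\rm light}\le2\gamma .$$

*Heavy signals.* Put $\lambda=\omega s=160\sqrt{2\ell}$. On the support of $\mu_c$ we have $\|u\|\le1$, and
$$e^{\mathrm i\omega\langle\phi,x\rangle}=e^{\mathrm i\omega\langle\phi,c\rangle}\,e^{-\lambda^2\|u\|^2/2}\,\mathbb E_z\,e^{\mathrm i\lambda\langle\zeta,u\rangle}.$$
Truncate the last exponential at degree $t$. By (G2), the mean square of the remainder is at most $\sum_{m>t}(2\lambda^2)^m/m!\le2^{-t}e^{4\lambda^2}$. Choose $t\le C\ell$ so that this is at most $\gamma$.

The truncated series equals $\langle(1,u)^{\otimes t},\Xi\rangle$, where
$$\Xi=\sum_{m=0}^t\frac{(\mathrm i\lambda)^m}{m!}(0,\zeta)^{\otimes m}\otimes e_0^{\otimes(t-m)}.$$
By (G2), $\mathbb E|\langle A,\Xi\rangle|^2\le e^{2\lambda^2}\|A\|^2$ for every tensor $A$.

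After truncation, $\mu_c$ contributes $e^{\mathrm i\omega\langle\phi,c\rangle}\mathbb E_z\langle T_c,\Xi\rangle$, where
$$T_c=\int e^{-\lambda^2\|u\|^2/2}(1,u)^{\otimes t}d\mu_c=e^{t/2}\int f_c\,v^{\otimes t}d\mu,\qquad0\le f_c\le1.$$
The functions $f_c$ have disjoint supports, so $\sum_c\|T_c\|\le e^{t/2}$.

Apply Lemma 4 at each center with accuracy $\gamma^2e^{-t/2-\lambda^2}$, obtaining $U_c$. Concatenate the vectors $e^{\mathrm i\omega\langle\phi,c\rangle}U_c^T\Xi$ into one feature vector $\Psi(\phi,z)$, and put $\psi=\mathbb E_z\Psi$. There are at most $\gamma^{-C}$ features. They are computable because $\Xi$ is a sum of $t+1$ rank-one tensors.

For real $w$, put $J(w)=\mathbb E|\langle w,\psi(\phi)\rangle-\chi(\omega\phi)|^2$. The vector $w^*=(U_c^TT_c)_c$ has norm at most $e^{t/2}$. Adding the errors from light signals, truncation and compression gives
$$J(w^*)^{1/2}\le\sqrt{2\gamma}+\sqrt\gamma+2\gamma\le4\sqrt\gamma .$$

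*Fitting.* Write $J(w)=w^TQw-2b^Tw+J(0)$. Here
$$Q=\operatorname{Re}\mathbb E\big[\Psi(\phi,z)\overline{\Psi(\phi,z')}^{\,T}\big],\qquad b=\operatorname{Re}\mathbb E\big[\overline{\Psi(\phi,z)}\,e^{\mathrm i\omega y+\omega^2\sigma^2/2}\big],$$
with $z'$ an independent copy of $z$ and $x\sim\mu$. By (G3) and $\omega^2\sigma^2\le2\ell$, all entries of these statistics have second moments at most $\gamma^{-C}$.

Put $h=\gamma e^{-t}$. Simulation gives a symmetric $\hat Q$ with $\|\hat Q-Q\|_{op}\le h/2$. Lemma 2 gives $\hat b$ with $\|\hat b-b\|\le h$. The vector $\hat w=(\hat Q+hI)^{-1}\hat b$ minimizes
$$\hat J(w)=w^T(\hat Q+hI)w-2\hat b^Tw+J(0),$$
and
$$J(w)-2h\le\hat J(w)\le J(w)+2h\|w\|^2+2h.$$
Hence $J(\hat w)\le22\gamma$.

To evaluate $\hat\chi(\omega\phi)$, average $\langle\hat w,\Psi(\phi,z)\rangle$ over $\gamma^{-C}$ draws of $z$ and project onto the unit disk. Since $\|\hat w\|\le2\|\hat b\|/h\le\gamma^{-C}$, enough such draws add at most $\gamma$ to the mean squared error. Make the total training failure probability at most $\gamma$. Failures then add at most $4\gamma$. ∎

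We now prove Theorem 1. Put $\alpha=(\epsilon/40)^2/H$, $\beta=\alpha^2$, $\gamma=\alpha^{C'}$ and $n=\lceil1/\gamma\rceil$, with $C'$ a large absolute constant. Construct $\hat\chi_k$ by Lemma 6 if $\sigma^2\omega_k^2\le2\log(1/\gamma)$, and set $\hat\chi_k=0$ otherwise. Since $\mathbb E e^{\sigma^2\|\theta_k\|^2/4}=2^{M/2}\le H$, the second case has probability at most $2H\sqrt\gamma$. In Step 4, use $n(N+1)$ draws of $z$ for each $k$.

Consider a uniformly chosen sensor, with its data made independent of the training as described above. Let
$$\Delta=\|(\hat Z,\hat S)-Z_\mu\cdot(1,m_\mu)\|.$$
There are four contributions to $\mathbb E\Delta$.

1. The bias in (3) is at most $\beta^2$.
2. For fixed $\theta$, the expectation over $z$ in (3) has norm at most $\sqrt2$. Sampling the $\theta_k$ therefore costs at most $\sqrt{2/n}$.
3. The functions $1,z_1,\dots,z_N$ are orthonormal. By Bessel's inequality, replacing $\chi$ by $\hat\chi_k$ costs at most $\beta^{-1}(\mathbb E_z|\hat\chi_k-\chi|^2)^{1/2}$, whatever $y$ is. Given $\theta_k$, the argument $\Phi^T\theta_k+\beta z$ is $\mathcal N(0,\omega_k^2I)$ and independent of the training. The expected cost is thus at most $C\beta^{-1}(\gamma+H\sqrt\gamma)^{1/2}$.
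4. Sampling $z$ costs at most $\beta^{-1}n^{-1/2}$.

For large $C'$, these sum to at most $\alpha^3$. Hence $\Pr[\Delta>\alpha^2]\le\alpha$. By Lemma 1, $\Pr[Z_\mu<\alpha]\le\sqrt{\alpha H}=\epsilon/40$. Outside these two events, $\hat Z\ge\alpha/2$ and
$$\|\hat S/\hat Z-m_\mu\|\le2\Delta/\hat Z\le4\alpha.$$

The training uses $n_0\le\Gamma\alpha^{-C}\log^2(e/\sigma)$ sensors. The hypothesis on $L$ makes $n_0/L$ as small as the lemmas require, and at most $\alpha$. The left side of (2) is therefore at most $4\alpha+2(2\alpha+\epsilon/40)\le\epsilon/4$. All steps take polynomial time. ∎

### Proof of Theorem 2

Part (a) estimates $P_\mu$ and then passes to the posterior mean, following the general plan of [7, 8]. The passage needs the following bound, which depends on neither $N$ nor $M$.

**Lemma 7.** *Let $\mu,\nu$ be probability measures on the unit ball with $\|P_\mu-P_\nu\|_1\le\delta\le1/16$. Then*
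$$\mathbb E_{P_\mu}\|m_\mu-m_\nu\|\le C\delta^{1/4}\log\frac1{\delta\sigma}.$$

*Proof.* Since $p_\mu\|m_\mu-m_\nu\|\le\|p_\mu m_\mu-p_\nu m_\nu\|+|p_\mu-p_\nu|$, it suffices to bound the integral of the first term.

Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density. We use $\|\varphi_s^{(j)}\|_1\le Cs^{-j}$ for $j\le3$, and the heat equation $\partial_{s^2}\varphi_s=\varphi_s''/2$.

Fix rows $2,\dots,M$ and their measurements, and define the signed measure
$$d\lambda=\prod_{r=2}^M\varphi_\sigma(y_r-\langle\phi_r,x\rangle)\,d(\mu-\nu).$$
For the remaining row $\phi$ and scalar $y$, put
$$f_s(\phi,y)=\int\varphi_s(y-\langle\phi,x\rangle)\,d\lambda,\qquad h_s(\phi,y)=\int x\,\varphi_s(y-\langle\phi,x\rangle)\,d\lambda.$$
Write $\|F\|_*=\mathbb E_\phi\int\|F\|\,dy$, $A=|\lambda|(\mathbb R^N)$ and $B=\|f_\sigma\|_*$. Convolution contracts this norm, so $\|f_s\|_*\le B$ for $s\ge\sigma$. We must bound $\|h_\sigma\|_*$.

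*One scale.* Put $\kappa=\delta^{1/4}\le1/2$ and $s_0=\sigma\sqrt{1+\kappa}$. For $s\ge s_0$, let $F=f_s(\phi+\kappa sz,y)$ with $z\sim\mathcal N(0,I_N)$. Gaussian integration by parts gives
$$\mathbb E_z[zF]=-\kappa s\int x\,\varphi'_{s\sqrt{1+\kappa^2\|x\|^2}}(y-\langle\phi,x\rangle)\,d\lambda.$$
By the heat equation, $\|\mathbb E_z[zF]+\kappa s\,\partial_yh_s\|_*\le CA\kappa^3$.

Put $s'=s/\sqrt{1+\kappa^2s^2}$. It increases with $s$, and at $s=s_0$ it is at least $\sigma$ because $\kappa^2s_0^2\le\kappa$. Rescaling $y$ therefore gives $\|\mathbb E_z|F|\|_*=\|f_{s'}\|_*\le B$.

For every unit vector $w$, $\mathbb E[\langle w,z\rangle^2\mid\langle z,x\rangle]\le1+\langle z,x/\|x\|\rangle^2$, with the last term omitted if $x=0$. Hence $\mathbb E_z[\langle w,z\rangle^2|F|]\le Q$, where
$$Q=\int\mathbb E_z\Big[\big(1+\langle z,x/\|x\|\rangle^2\big)\,\varphi_s(y-\langle\phi+\kappa sz,x\rangle)\Big]d|\lambda|,\qquad\|Q\|_*\le2A.$$
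Cauchy–Schwarz gives $\|\mathbb E_z[zF]\|^2\le Q\,\mathbb E_z|F|$ pointwise, and then $\|\mathbb E_z[zF]\|_*\le\sqrt{2AB}$. We conclude that
$$s\|\partial_yh_s\|_*\le E:=\kappa^{-1}\sqrt{2AB}+CA\kappa^2\qquad(s\ge s_0). \tag{7}$$

*Summing the scales.* The heat equation gives $\|h_\sigma-h_{s_0}\|_*\le CA\kappa$. Since $h_{2s}=h_s*\varphi_{\sqrt3s}$, inequality (7) gives $\|h_s-h_{2s}\|_*\le2E$. Starting from $s_0$, double the scale until it reaches some $S\ge1/\kappa$.

Let $\bar x=\int x\,d\lambda$. Since $\mathbb E|\langle\phi,x\rangle|\le1$,
$$\|h_S-\bar x\varphi_S\|_*+S\|\partial_yh_S-\bar x\varphi_S'\|_*\le CA\kappa.$$
As $S\|\varphi_S'\|_1=\sqrt{2/\pi}$, inequality (7) gives $\|\bar x\|\le2E+CA\kappa$. The same bound follows for $\|h_S\|_*$. Altogether,
$$\|h_\sigma\|_*\le C\big(\kappa^{-1}\sqrt{AB}+A\kappa\big)\log\frac1{\kappa\sigma}.$$

Now average over rows $2,\dots,M$ and integrate over their measurements. The integral of $A$ is at most $2$, and that of $B$ is at most $\delta$. So the integral of $\sqrt{AB}$ is at most $\sqrt{2\delta}$, which proves the lemma. ∎

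**Part (a).** Put $\gamma=(\epsilon/\log(e/\sigma))^{C'}$ and $k=\lceil H/\gamma^2\rceil$. As in soft covering [17], let $\nu$ be the empirical law of $k$ independent draws from $\mu$. At each $(\Phi,y)$, the variance of $Z_\nu$ is at most $Z_\mu/k$. Lemma 1 therefore gives
$$\mathbb E\|P_\nu-P_\mu\|_1\le k^{-1/2}\,\mathbb E_{P_\mu}Z_\mu^{-1/2}\le\gamma .$$

Round the atoms to a fixed $(\gamma\sigma/\sqrt M)$-net of the $K$-sparse unit ball. By Pinsker's inequality, this moves $P_\nu$ by at most $\gamma$ in $L^1$. Let $\mathcal F$ be the family of empirical laws of $k$ net points. Then
$$\log|\mathcal F|\le kK\log\frac{3N\sqrt M}{\gamma\sigma},$$
and some $\nu^*\in\mathcal F$ has $\|P_{\nu^*}-P_\mu\|_1\le2\gamma$.

We select from $\mathcal F$ by Yatracos' method [18]. Using Lemma 2 on a common set of $n_0\le C\gamma^{-2}\log(|\mathcal F|/\gamma)$ sensors, estimate $P_\mu(p_\nu>p_{\nu'})$ within $\gamma$ for all $\nu,\nu'\in\mathcal F$. This succeeds with probability $1-\gamma$. The hypothesis on $L$ ensures $n_0/L\le\gamma/4$.

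Choose $\hat\nu\in\mathcal F$ whose probabilities for these events have the smallest maximal discrepancy from the estimates. The discrepancy of $\nu^*$, and hence of $\hat\nu$, is at most $2\gamma$. Considering the event $\{p_{\hat\nu}>p_{\nu^*}\}$ gives $\|P_{\hat\nu}-P_{\nu^*}\|_1\le8\gamma$. Thus $\|P_{\hat\nu}-P_\mu\|_1\le10\gamma$.

Output $\hat x^i=m_{\hat\nu}(\Phi^i,y^i)$. By Lemma 7, the left side of (2) is at most $C\gamma^{1/4}\log(1/\gamma\sigma)+4\gamma$. This is at most $\epsilon/4$ for large $C'$.

**Part (b).** Put $m=\lfloor K/2M\rfloor\ge K/4M$. Divide the sensors into $k=\lceil L/m\rceil$ groups of size at most $m$. Give each group one signal, drawn independently and uniformly from the unit sphere on the first $K$ coordinates. Then
$$k-1\le\frac{H}{32\cdot12^M}\le\frac{(4\sigma)^{-M}}{32}.$$
It follows that $H(X)\le3^Mk\le H$, using $H\ge3^M$ if $k=1$ and $k\le2(k-1)$ otherwise.

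The rows of a group leave a null space of dimension at least $K/2$ on these coordinates. Negating the signal's component in this null space preserves both its law and all the data. Every decoder therefore has MSE at least $1/2$ on average over $X$, and so for some $X$.

For any such $X$, consider the rule that returns the ensemble member with the smallest residual. A member at distance $D>1/2$ from the true signal beats it with probability at most
$$\mathbb E\,e^{-D^2\|g\|^2/8\sigma^2}=(1+D^2/4\sigma^2)^{-M/2}\le(4\sigma)^M,\qquad g\sim\mathcal N(0,I_M).$$
Hence $\mathrm{mmse}(X)\le1/4+4(k-1)(4\sigma)^M\le3/8$. ∎

### Proof of Theorem 3

Take the lists of Lemma 5 up to the first radius $\rho\ge2$. Scan their entries in order of increasing $\rho$. Keep $c\in\mathcal C_\rho$ if $B(c,68\rho)$ is disjoint from the balls of the entries already kept. Each sensor outputs the kept entry that minimizes $\|y^i-\Phi^ic\|$.

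Except with probability $\alpha$, Lemma 5 succeeds and sensor $i$ is not reserved. Condition on such a training outcome. At most $2/\alpha$ entries are kept, and each discarded entry of $\mathcal C_\rho$ is within $136\rho$ of a kept one. The signal $x^i$ is $\rho$-heavy at some level $\rho\le2r_i$. So some kept entry $c^*$ lies within $592r_i$ of it, and the entries of $y^i-\Phi^ic^*$ have standard deviation at most $a=600r_i$.

Let $c$ be a kept entry with $\|c-x^i\|>D\ge2a$. The two residuals are jointly Gaussian. We can therefore write
$$y^i-\Phi^ic=bg,\qquad y^i-\Phi^ic^*=a_1g+a_2g',$$
where $b\ge D$, $|a_1|,|a_2|\le a$, and $g,g'$ are independent $\mathcal N(0,I_M)$ vectors.

If $c$ is selected, then $\|g\|\le q\|g'\|$ with $q=2a/D$. This has probability at most
$$\mathbb E\exp\Big(\frac{\|g'\|^2}4-\frac{\|g\|^2}{4q^2}\Big)=2^{M/2}\Big(1+\frac1{2q^2}\Big)^{-M/2}\le(4a/D)^M.$$
Take $D=4a(2/\alpha\delta)^{1/M}$. A union bound over the kept entries gives probability at most $\delta$. ∎
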